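# Optimal Sketch Sizes for Randomized Nyström Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many matrix–vector products are needed to precondition a regularized positive-semidefinite system with effective dimension $d$. A Gaussian Nyström preconditioner brings the condition number below $K$ after at most $Kd/(K-1)$ products on average, and the overshoot has an exponential tail that does not depend on $d$. A matching lower bound holds for all adaptive algorithms. For a fixed sketch size, the worst-case expected condition number is within four products of optimal, and within two in the usual parameter range. In particular, the constant $28$ in the main theorem of Frangella, Tropp, and Udell can be replaced by $9/4$. The main tool is a version of Gordon's escape theorem that has no error term.

## 1. Motivation

Saad begins a chapter of his book on iterative methods [15, Ch. 10] with a warning:

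> "Finding a good preconditioner to solve a given sparse linear system is often viewed as a combination of art and science."

For regularized systems with spectral decay, randomization has removed much of the art. Frangella, Tropp, and Udell [11] proved that one Gaussian sketch, of size proportional to the effective dimension, yields a bounded condition number. This paper finds the precise exchange rate between sketch size and condition number. In the worst case, the Gaussian sketch is essentially as good as the exact leading eigenvectors.

### 1.1. The preconditioners

We wish to solve $A_\mu x=f$, where $A_\mu=A+\mu I$, the matrix $A\in\mathbb R^{n\times n}$ is nonzero and positive semidefinite (psd), and $\mu>0$. Cost is measured in products with $A$, or *matvecs*.

Draw independent standard normal vectors $\omega_1,\omega_2,\dots$, and put $\Omega_\ell=[\omega_1\ \cdots\ \omega_\ell]$. With $\ell$ matvecs, we obtain the Nyström approximation
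$$
\hat A_\ell=(A\Omega_\ell)(\Omega_\ell^TA\Omega_\ell)^\dagger(A\Omega_\ell)^T .
$$
For $1\le\ell\le n$, write $\hat A_\ell=U\hat\Lambda U^T$, where $U$ has $\ell$ orthonormal columns and $\hat\Lambda$ lists the eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_\ell$. We study two preconditioners with the same cost:
$$
P_0=\hat A_\ell+\mu I,
\qquad
P=\frac{1}{\hat\lambda_\ell+\mu}U(\hat\Lambda+\mu I)U^T+(I-UU^T).
$$
The first is defined for all $\ell\ge0$ and is familiar from the kernel literature [6]. The second is the subject of [11]. For a positive-definite $M$, abbreviate $\kappa(M)=\kappa_2(M^{-1/2}A_\mu M^{-1/2})$.

### 1.2. Guarantees

The effective dimension is $d_{\rm eff}(\mu)=\operatorname{tr}(AA_\mu^{-1})$. The main theorem of [11] states that
$$
\ell=2\lceil1.5\,d_{\rm eff}(\mu)\rceil+1
\quad\text{implies}\quad
\mathbb E\,\kappa(P)<28. \tag{1.1}
$$
To state our improvement, let $a_K$ denote the positive solution of
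$$
\frac{\sinh a_K}{a_K}=\sqrt K\qquad(K>1).
$$

**Theorem 1.1 (Sketch size versus condition number).** *Let $d$ be any upper bound for $d_{\rm eff}(\mu)$.*

1. *For every $\ell\ge0$ and $K>1$,*
$$
\mathbb P\{\kappa(P_0)\ge K\}\le\exp\Big[-a_K\Big(\ell+1-\frac{K}{K-1}\,d\Big)\Big].
$$

2. *The expected condition number satisfies*
$$
\mathbb E\,\kappa(P_0)\le1+\frac{d}{\ell-d-1}\quad\text{if }d+1<\ell\le9d-1, \tag{1.2}
$$
$$
\mathbb E\,\kappa(P_0)\le1+\frac{d}{\ell-d-5/2}\quad\text{if }\ell>d+5/2. \tag{1.3}
$$

3. *If $\ell>d$, items 1 and 2 also hold with $(1-d/\ell)\,\kappa(P)$ in place of $\kappa(P_0)$. Moreover,*
$$
\mathbb E\,\kappa(P)\le1+\frac{2d}{\ell-d-5/2}\quad\text{if }\ell>d+5/2. \tag{1.4}
$$

*In particular, the sketch size in (1.1) gives $\mathbb E\,\kappa(P)<9/4$ and $\mathbb E\,\kappa(P_0)\le3/2$.*

Section 4.3 contains the proof. By item 1, we have $\kappa(P_0)<K$ with probability at least $1-\delta$ as soon as
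$$
\ell+1\ \ge\ \frac{K}{K-1}\,d+\frac{\log(1/\delta)}{a_K}. \tag{1.5}
$$
The price of reliability does not grow with $d$. The next result shows that the first term cannot be reduced.

**Theorem 1.2 (Lower bounds).** *Suppose that $0<d<\ell+1$ and $n\ge2\ell+2$. Set*
$$
K_\star=1+\frac{d}{\ell-d+1},\qquad\text{so that}\qquad \ell+1=\frac{K_\star}{K_\star-1}\,d .
$$
*Let $A=(K_\star-1)\mu\Pi$, where $\Pi$ is a uniformly random orthogonal projector of rank $\ell+1$. Then $d_{\rm eff}(\mu)=d$, and the following hold.*

1. *Every positive-definite $M$ that differs from a multiple of the identity by a matrix of rank at most $\ell$ has $\kappa(M)\ge K_\star$.*

2. *If a randomized algorithm makes at most $\ell$ adaptive matvecs and returns any positive-definite $M$, then*
$$
\mathbb E\,\kappa(M)\ge K_\star\qquad\text{and}\qquad\mathbb P\{\kappa(M)<K_\star\}\le\frac1{n-2\ell}.
$$

The proof appears in Section A.3. Thus $\ell+4$ Gaussian matvecs, performed in one pass, do at least as well in the worst case as any $\ell$ adaptive matvecs. When $\ell+3\le9d$, two extra matvecs suffice.

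We also obtain a bound on the total cost of preconditioned conjugate gradients (PCG).

**Corollary 1.3 (Total cost).** *Fix $\epsilon,\delta\in(0,1)$ and $d\ge d_{\rm eff}(\mu)$, and put $\Delta=\log(2/\epsilon)$. For a suitable sketch size, PCG with $P_0$ and initial iterate zero attains relative error $\epsilon$ in the $A_\mu$-norm with probability at least $1-\delta$. The number of matvecs, including the sketch, is at most*
$$
d+2d^{1/3}\Delta^{2/3}+\Delta+\log(1/\delta)+1 .
$$

See Section A.4 for the parameter choices.

### 1.3. Example: Ridge regression

Suppose that the normal equations of a ridge regression problem have effective dimension $1000$. The prescription (1.1) spends $3001$ matvecs to bring the expected condition number below $28$.

Since $a_{28}>3.6$, formula (1.5) shows that $1040$ matvecs give $\kappa(P_0)<28$ with failure probability below $10^{-6}$. By Theorem 1.2, any algorithm limited to $1036$ matvecs has worst-case success probability at most $1/(n-2072)$.

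### 1.4. Comparison to prior work

The closest results are (1.1) and the high-probability bound of Zhao, Frangella, and Udell [18, Thm. 4.1]. Table 1 compares them with ours.

**Table 1. Sufficient and necessary sketch sizes.** The last column applies to all algorithms when $n$ is large. The second row uses Theorem 1.1 with $a_{\sqrt8}>1.85$ and $a_8>2.72$.

| Goal | Prior work, $P$ | Here, $P$ | Here, $P_0$ | Necessary |
|---|---|---|---|---|
| $\mathbb E\kappa\le28$ | $2\lceil1.5d\rceil+1$ | $\frac{29}{27}d+\frac52$ | $\frac{28}{27}d+\frac52$ | $\frac{28}{27}d-1$ |
| $\mathbb P\{\kappa>8\}\le\delta$ | $8\big(\sqrt d+\sqrt{8\log(16/\delta)}\big)^2$ | $1.55d+0.55\log\frac1\delta$ | $\frac87d+0.37\log\frac1\delta$ | $\frac87d-1$ |

Other recent work changes the construction, using sparse sketches [8], block Krylov spaces [5], range deflation [3], or random pivoting [9]. Sharp bounds for Gaussian low-rank approximation are due to Witten and Candès [17] and to Epperly and Webber [10]. They compare the approximation error with a spectral tail. The matvec lower bounds of [7] concern solving a system with a given condition number. To our knowledge, none of these works identifies the optimal relation between $\ell$, $d$, and $K$.

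The analysis in [11] controls the condition number through $\|A-\hat A_\ell\|$. Our proofs of (1.2) and (1.5) treat the preconditioned matrix directly.

### 1.5. Roadmap

Section 2 restates preconditioning as a question about whether a random subspace meets a fixed set. Section 3 proves an escape theorem for such questions. Section 4 applies it to the preconditioners. The appendices contain the remaining proofs.

### 1.6. Notation

The symbol $\preceq$ is the Loewner order, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $g$ for a standard normal vector, $\gamma$ for a standard normal scalar, and $\chi_\ell$ for the norm of a standard normal vector in $\mathbb R^\ell$. These are independent of each other and of the sketch. Finally,
$$
E_\ell=A-\hat A_\ell,\qquad L_\ell=\ker\Omega_\ell^T,\qquad\rho_\ell=\lambda_{\max}\big((\hat A_\ell+\mu I)^{-1}A_\mu\big),
$$
with $\hat A_0=0$ and $L_0=\mathbb R^n$. All arithmetic is exact.

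## 2. The Nyström approximation

### 2.1. Basic properties

The definition of $\hat A_\ell$ gives the standard formula
$$
E_\ell=A^{1/2}Q_\ell A^{1/2}, \tag{2.1}
$$
where $Q_\ell$ is the orthogonal projector onto $\ker(\Omega_\ell^TA^{1/2})$. Hence $0\preceq\hat A_\ell\preceq\hat A_{\ell+1}\preceq A$, and $\rho_\ell\ge\rho_{\ell+1}\ge1$.

The next lemma controls both preconditioners. Its bound for $\kappa(P)$ in terms of $\|E_\ell\|$ comes from [11].

**Lemma 2.1 (Deterministic bounds).** *We have $\kappa(P_0)\le\rho_\ell\le1+\|E_\ell\|/\mu$ and*
$$
\kappa(P)\le\min\Big\{\Big(1+\frac{\hat\lambda_\ell}{\mu}\Big)\rho_\ell,\ \ 1+\frac{\hat\lambda_\ell+\|E_\ell\|}{\mu}\Big\}.
$$
*If $\ell>d\ge d_{\rm eff}(\mu)$, then $\hat\lambda_\ell/\mu\le d/(\ell-d)$.*

*Proof.* The first claim follows from $\mu I\preceq P_0\preceq A_\mu=P_0+E_\ell$.

For the second, put $\tilde P=(\hat\lambda_\ell+\mu)P=P_0+\hat\lambda_\ell(I-UU^T)$. Then $\tilde P\preceq(1+\hat\lambda_\ell/\mu)A_\mu$. In the other direction, $\tilde P$ dominates both $P_0$ and $(\hat\lambda_\ell+\mu)I$, so
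$$
A_\mu\preceq\rho_\ell\tilde P\qquad\text{and}\qquad A_\mu\preceq\Big(1+\frac{\|E_\ell\|}{\hat\lambda_\ell+\mu}\Big)\tilde P .
$$

Finally, $A$ has at least $\ell$ eigenvalues of size $\hat\lambda_\ell$ or more. Therefore $d\ge\ell\hat\lambda_\ell/(\hat\lambda_\ell+\mu)$. ∎

### 2.2. An intersection criterion

The quantities $\rho_\ell$, $\|E_\ell\|/\mu$, and $d_{\rm eff}(\mu)$ are unchanged if we scale $A$ and $\mu$ together. They are also unchanged if we restrict $A$ to its range and project the test vectors there. When estimating them, we may therefore assume that
$$
\mu=1\quad\text{and}\quad A\succ0. \tag{2.2}
$$
Put $B=A(A+I)^{-1}$. Its eigenvalues $b_j$ lie in $(0,1)$ and sum to $d_{\rm eff}(\mu)$.

**Lemma 2.2 (Intersection criterion).** *Assume (2.2). For $K>1$, set $y=1-1/K$ and $C=A^{-1}(yI-B)$. Then $\rho_\ell\ge K$ if and only if $L_\ell$ contains a unit vector $x$ with $x^TCx\le0$. The symmetric matrix $C$ has eigenvalues $c(b_j)$, where*
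$$
c(b)=\frac{(1-b)(y-b)}{b}. \tag{2.3}
$$

*Proof.* Since $P_0=A_\mu-E_\ell$, formula (2.1) gives
$$
1-\rho_\ell^{-1}=\|A_\mu^{-1/2}E_\ell A_\mu^{-1/2}\|=\|B^{1/2}Q_\ell B^{1/2}\|=\|Q_\ell BQ_\ell\|.
$$
Thus $\rho_\ell\ge K$ exactly when $u^T(yI-B)u\le0$ for some nonzero $u$ in the range of $Q_\ell$. These are the vectors $u=A^{-1/2}x$ with $0\ne x\in L_\ell$. Formula (2.3) follows from $A^{-1}=B^{-1}-I$. ∎

## 3. Escaping a symmetric set

### 3.1. The escape theorem

Let $T=-T$ be a compact subset of the unit sphere in $\mathbb R^n$. Define its support function and its *escape time* by
$$
h_T(v)=\max_{x\in T}\langle v,x\rangle,\qquad N(T)=\min\{\ell\ge0:T\cap L_\ell=\emptyset\},
$$
with $h_\emptyset=0$. Almost surely, $N(T)\le n$.

**Theorem 3.1 (Escape time).** *For $0<s<1$,*
$$
\mathbb E\,(1-s)^{-N(T)/2}\ \le\ \Psi_s(T):=\mathbb E\exp\big(s\,h_T(g)^2/2\big).
$$

Equality holds when $T$ is the unit sphere of a subspace. Letting $s\downarrow0$ yields $\mathbb EN(T)\le\mathbb E\,h_T(g)^2$.

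The theorem rests on an estimate for a single hyperplane, which we prove in Section A.1.

**Lemma 3.2 (One cut).** *If $T$ is nonempty and $\omega$ is standard normal, then*
$$
\mathbb E_\omega\Psi_s(T\cap\omega^\perp)\le\sqrt{1-s}\ \Psi_s(T).
$$

*Proof of Theorem 3.1.* Consider
$$
Z_\ell=(1-s)^{-\min\{\ell,N(T)\}/2}\,\Psi_s(T\cap L_\ell).
$$
Condition on $\omega_1,\dots,\omega_\ell$. If $T\cap L_\ell$ is empty, then $Z_{\ell+1}=Z_\ell$. Otherwise, Lemma 3.2 shows that the conditional mean of $Z_{\ell+1}$ is at most $Z_\ell$. Hence $\mathbb EZ_n\le Z_0=\Psi_s(T)$. Since $\Psi_s(\emptyset)=1$, we have $Z_n=(1-s)^{-N(T)/2}$ almost surely. ∎

For the sets in Lemma 2.2, the bound becomes a ratio of determinants.

**Corollary 3.3 (Quadratic constraints).** *Let $C$ be symmetric, and let $T=\{x:\|x\|=1,\ x^TCx\le0\}$. If $0<\beta<\alpha$ and $C+\beta I\succ0$, then*
$$
\mathbb E\Big(\frac\alpha\beta\Big)^{N(T)/2}\le\left(\frac{\det(C+\alpha I)}{\det(C+\beta I)}\right)^{1/2}.
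$$

*Proof.* Each $x\in T$ satisfies $x^T(C+\alpha I)x\le\alpha$. By Cauchy–Schwarz, $h_T(g)^2\le\alpha\,g^T(C+\alpha I)^{-1}g$. Apply Theorem 3.1 with $s=1-\beta/\alpha$. Then use $\mathbb Ee^{g^THg/2}=\det(I-H)^{-1/2}$ for $H=(\alpha-\beta)(C+\alpha I)^{-1}\prec I$. ∎

### 3.2. History

Gordon's escape theorem [12] says that $L_\ell$ is likely to miss $T$ once $\sqrt\ell$ exceeds $\mathbb Eh_T(g)$ by a constant. This margin costs on the order of $\sqrt\ell$ extra vectors, so it cannot yield (1.5).

For convex cones, the Crofton and Steiner formulas relate intersection probabilities to mixtures of chi-square laws [2, 14]. Theorem 3.1 is a one-sided analogue for symmetric sets, with no convexity assumption. The proof of Lemma 3.2 uses a weighted form of the classical formula $\frac12\int(h^2-h'^2)$ for the area of a planar convex body [16, Ch. 1].

## 4. Analysis of the preconditioners

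### 4.1. The number of test vectors

Imagine adding test vectors one at a time, and let
$$
N_K=\min\{\ell\ge0:\rho_\ell<K\}.
$$
Every sketch size $\ell\ge N_K$ gives $\kappa(P_0)<K$. The following inequality is our central result.

**Theorem 4.1 (Exponential moment).** *For every $K>1$,*
$$
\mathbb E\exp\Big[a_K\Big(N_K-\frac{K}{K-1}\,d_{\rm eff}(\mu)\Big)\Big]\le1,
\qquad\text{and hence}\qquad
\mathbb EN_K\le\frac K{K-1}\,d_{\rm eff}(\mu).
$$
*Both bounds are equalities when all nonzero eigenvalues of $A$ equal $(K-1)\mu$.*

To prove it, we must choose $\alpha$ and $\beta$ in Corollary 3.3 so that each eigenvalue contributes no more than its share of the effective dimension. One choice works for all spectra.

**Lemma 4.2 (Contribution of one eigenvalue).** *Write $a=a_K$ and $y=1-1/K$, and set*
$$
\alpha=\frac{ae^{a}}{\sinh a},\qquad\beta=\frac{ae^{-a}}{\sinh a}.
$$
*For $0<b<1$, the function (2.3) satisfies $c(b)+\beta>0$ and*
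$$
\log\frac{c(b)+\alpha}{c(b)+\beta}\le\frac{2ab}{y}.
$$

Section A.2 contains the proof. The parameters make the two sides tangent at both $b=0$ and $b=y$, and this requirement produces the equation for $a_K$.

*Proof of Theorem 4.1.* Assume (2.2). By Lemma 2.2, $N_K$ is the escape time of $T=\{x:\|x\|=1,\ x^TCx\le0\}$. Since $\alpha/\beta=e^{2a}$, Corollary 3.3 and Lemma 4.2 give
$$
\mathbb Ee^{aN_K}\le\prod_j\left(\frac{c(b_j)+\alpha}{c(b_j)+\beta}\right)^{1/2}\le\exp\Big(\frac ay\sum_jb_j\Big).
$$
This is the first bound, and Jensen's inequality gives the second.

In the stated equality case, every $b_j$ equals $y$, so $C=0$. Then $N_K=\operatorname{rank}A=d_{\rm eff}(\mu)/y$ almost surely. ∎

### 4.2. The approximation error

For very large sketches, and for the additive bound on $\kappa(P)$, we use a separate estimate.

**Proposition 4.3 (Spectral-norm error).** *If $d\ge d_{\rm eff}(\mu)$ and $\ell>d+5/2$, then*
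$$
\mathbb E\|E_\ell\|\le\frac{\mu d}{\ell-d-5/2}.
$$

Appendix B derives this from Gordon's comparison inequality.

### 4.3. Proof of Theorem 1.1

We prove items 1 and 2 for $\rho_\ell$. By Lemma 2.1, this variable dominates $\kappa(P_0)$, and it dominates $(1-d/\ell)\kappa(P)$ when $\ell>d$.

The event $\{\rho_\ell\ge K\}$ equals $\{N_K\ge\ell+1\}$. Item 1 therefore follows from Theorem 4.1 and Markov's inequality.

For (1.2), put $\nu=\ell+1-d$, so that $2<\nu\le8d$. Given $x>1$, set
$$
K=1+\frac{xd}{\nu},\qquad u=\frac{x\log x}{2(x-1)}.
$$
We claim that $a_K\ge u$. The number $2u-1$ is the average of the logarithm over $[1,x]$, so concavity gives $e\le e^{2u}\le e(x+1)/2$. Consequently,
$$
\begin{aligned}
\frac{\sinh^2u}{u^2}-1
&=\sum_{j\ge1}\frac{2(2u)^{2j}}{(2j+2)!}\le\frac{\cosh2u-1}{6}\\
&\le\frac1{12}\Big(\frac{e(x+1)}2+\frac1e-2\Big)\le\frac{ex}{24}<\frac x8\le K-1 .
\end{aligned}
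$$
The claim follows because $u\mapsto(\sinh u)/u$ is increasing.

Now $\ell+1-Kd/(K-1)=\nu(1-1/x)$, so item 1 yields
$$
\mathbb P\{\rho_\ell-1\ge xd/\nu\}\le e^{-u\nu(1-1/x)}=x^{-\nu/2}.
$$
Integrating this tail proves (1.2):
$$
\mathbb E\rho_\ell-1\le\frac d\nu\Big(1+\int_1^\infty x^{-\nu/2}\,dx\Big)=\frac d{\nu-2}.
$$

The bounds (1.3) and (1.4) follow by inserting Proposition 4.3 into Lemma 2.1.

For the last assertion, take $d=\frac23\lceil1.5\,d_{\rm eff}(\mu)\rceil\ge\frac23$. The sketch size in (1.1) is then $\ell=3d+1$, which lies in the range of (1.2). Hence $\mathbb E\rho_\ell\le3/2$ and
$$
\mathbb E\,\kappa(P)\le\frac{3d+1}{2d+1}\cdot\frac32<\frac94 .\qquad∎
$$

## 5. Conclusion

In the worst case, condition number $K$ costs $Kd/(K-1)$ matvecs, and a one-pass Gaussian sketch attains this cost on average. When an upper bound on the effective dimension is available, (1.5) gives an explicit rule for the sketch size.

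Two gaps remain. We have not determined whether the extra two or four matvecs in the expectation bounds are needed. For the preconditioner $P$, the upper bound (1.4) on $\mathbb E\,\kappa(P)-1$ also differs from the lower bound by a factor of two.

## Appendix A. Proofs of main results

### A.1. Proof of Lemma 3.2

We first establish a planar identity. Let $D\subset\mathbb R^2$ be a compact convex set with the origin in its interior, and let $e(\phi)=(\cos\phi,\sin\phi)$. Define its support and radial functions by
$$
h(\phi)=\max_{z\in D}\langle z,e(\phi)\rangle,\qquad r(\phi)=\max\{t:te(\phi)\in D\}.
$$
For every smooth function $F$, we claim that
$$
\int_0^{2\pi}F(r^2)\,d\phi=\int_0^{2\pi}\Big[F(h^2)-2h'^2\int_0^1(1-\tau)F'(h^2+\tau^2h'^2)\,d\tau\Big]d\phi. \tag{A.1}
$$

Suppose first that $h$ is smooth and $h+h''>0$. Consider the map $Y(\tau,\phi)=he+\tau h'e'$, which avoids the origin and has $\|Y\|^2=h^2+\tau^2h'^2$. At $\tau=0$, it traces the curve with polar radius $h$. At $\tau=1$, it traces $\partial D$ once counterclockwise. Its derivatives are
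$$
\partial_\tau Y=h'e',\qquad\partial_\phi Y=(1-\tau)h'e+(h+\tau h'')e',
$$
so $\det(\partial_\tau Y,\partial_\phi Y)=-(1-\tau)h'^2$.

If $\vartheta$ is the polar angle, the form $F(\|z\|^2)\,d\vartheta$ has exterior derivative $2F'(\|z\|^2)\,dz_1\wedge dz_2$. Stokes' theorem, applied to its pullback under $Y$, gives (A.1).

For general $D$, approximate in the Hausdorff metric by bodies of the preceding type. The support and radial functions converge uniformly. The derivatives of the support functions converge boundedly almost everywhere. Thus (A.1) passes to the limit.

We now prove the lemma. If $T=\{\pm x\}$, then $\Psi_s(T)=(1-s)^{-1/2}$ and $T\cap\omega^\perp$ is almost surely empty, so equality holds. Otherwise $T$ contains two linearly independent vectors, and
$$
D=\operatorname{conv}\{(\langle g,x\rangle,\langle\omega,x\rangle):x\in T\}
$$
almost surely has the origin in its interior.

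For fixed $\phi$, the vectors $g_\phi=g\cos\phi+\omega\sin\phi$ and $\omega_\phi=-g\sin\phi+\omega\cos\phi$ are independent and standard normal. The convex function $h_T$ is differentiable almost everywhere. Its gradient is the maximizing point of $T$, which is a unit vector. Therefore
$$
\big(h(\phi),h'(\phi)\big)=\big(h_T(g_\phi),\langle\nabla h_T(g_\phi),\omega_\phi\rangle\big)
$$
has the law of the independent pair $(h_T(g),\gamma)$. By rotation invariance, $r(\phi)$ has the law of $r(0)$.

Take expectations in (A.1) with $F(t)=e^{st/2}$. All terms are integrable because $s<1$. Since $\mathbb E[\gamma^2e^{s\tau^2\gamma^2/2}]=(1-s\tau^2)^{-3/2}$, we obtain
$$
\mathbb Ee^{sr(0)^2/2}=\Psi_s(T)\Big(1-\int_0^1\frac{s(1-\tau)}{(1-s\tau^2)^{3/2}}\,d\tau\Big)=\sqrt{1-s}\ \Psi_s(T).
$$
Here the integrand has antiderivative $(s\tau-1)/\sqrt{1-s\tau^2}$.

Finally, each $x\in T\cap\omega^\perp$ contributes the point $(\langle g,x\rangle,0)$ to $D$. Hence $0\le h_{T\cap\omega^\perp}(g)\le r(0)$, and the lemma follows. ∎

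### A.2. Proof of Lemma 4.2

The definitions give
$$
\alpha-\beta=2a=\log(\alpha/\beta),\qquad\alpha\beta=1/K=1-y. \tag{A.2}
$$

We begin with positivity. Write $\sqrt K=\cosh\phi$ with $\phi>0$, so that $\sqrt y=\tanh\phi$. Since $(\sinh a)/a>\cosh(a/2)$, we have $a<2\phi$. Therefore
$$
\beta=\frac{e^{-a}}{\cosh\phi}>\frac{e^{-2\phi}}{\cosh^2\phi}=(1-\sqrt y)^2 .
$$
On the other hand, $c(b)=b+y/b-1-y\ge-(1-\sqrt y)^2$. Thus $c(b)+\beta>0$.

For $z\in\{\alpha,\beta\}$, put $q_z(b)=b^2-(1+y-z)b+y$. This polynomial equals $b(c(b)+z)$ for $b>0$ and is positive on $[0,1)$. We must prove that
$$
G(b)=\frac{2ab}y-\log\frac{q_\alpha(b)}{q_\beta(b)}\ge0 .
$$
Since $q_z(0)=y$ and $q_z(y)=zy$, the identities (A.2) give $G(0)=G(y)=0$. Using $q_\alpha=q_\beta+2ab$, we compute
$$
G'(b)=\frac{2a}{y}\cdot\frac{R(b)}{q_\alpha(b)q_\beta(b)},\qquad R(b)=q_\alpha(b)q_\beta(b)-y(y-b^2).
$$

The monic quartic $R$ vanishes at $0$, and it vanishes at $y$ because $\alpha\beta=1-y$. With $S=2(1+y)-\alpha-\beta$, its cubic and linear coefficients are $-S$ and $-Sy$. These facts determine the factorization
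$$
R(b)=b(b-y)\big(b^2+(y-S)b+S\big)=b(b-y)(1-b)\Big[\frac{b(b+y)}{1-b}+S\Big].
$$
The last bracket is strictly increasing on $(0,1)$. By Rolle's theorem, it vanishes at some $b_*\in(0,y)$. Hence $G$ increases on $(0,b_*)$, decreases on $(b_*,y)$, and increases on $(y,1)$. As $G(0)=G(y)=0$, we conclude that $G\ge0$. ∎

### A.3. Proof of Theorem 1.2

The effective dimension is $(\ell+1)(1-1/K_\star)=d$. For unit vectors $v\in\operatorname{range}\Pi$ and $w\in\ker\Pi$, comparison of generalized Rayleigh quotients gives
$$
\kappa(M)\ge\frac{v^TA_\mu v}{v^TMv}\cdot\frac{w^TMw}{w^TA_\mu w}=K_\star\frac{w^TMw}{v^TMv}. \tag{A.3}
$$

In item 1, $M$ acts as a scalar on a subspace of codimension at most $\ell$. Both $\operatorname{range}\Pi$ and $\ker\Pi$ have dimension at least $\ell+1$, so we can choose $v$ and $w$ in that subspace. Then (A.3) gives the claim.

For item 2, we use the rotation-invariance argument that is standard in matvec lower bounds; see [4]. Condition on the algorithm's random seed, and assume that it makes exactly $\ell$ queries. We claim that the first $j$ answers determine an invariant subspace $W_j$ of dimension $n-2j$ with two properties:

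- The action of $\Pi$ on $W_j^\perp$ is known.
- Conditionally, $\Pi|_{W_j}$ is a uniformly random projector of rank $\ell+1-j$.

Start with $W_0=\mathbb R^n$. Given the claim for $j<\ell$, we may assume that the next query is a unit vector $v\in W_j$, since components in $W_j^\perp$ reveal nothing new. The answer determines $\Pi v$ and $v-\Pi v$, which are almost surely nonzero eigenvectors. Let $W_{j+1}$ be their orthogonal complement in $W_j$. Conjugation by an orthogonal map that fixes $W_{j+1}^\perp$ pointwise preserves both the law of $\Pi$ and all answers so far. The conditional law on $W_{j+1}$ is therefore uniform, which completes the induction.

Condition on all $\ell$ answers, so that $M$ is fixed. Then $\Pi|_{W_\ell}=w_1w_1^T$ for a uniform unit vector $w_1$. Extend it to a uniformly random orthonormal basis $w_1,\dots,w_m$ of $W_\ell$, where $m=n-2\ell\ge2$. The variables $X_j=w_j^TMw_j$ are exchangeable, and (A.3) gives $\kappa(M)\ge K_\star X_j/X_1$ for $j\ge2$.

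Thus $\kappa(M)<K_\star$ forces $X_1$ to be the strict maximum, an event of probability at most $1/m$. Exchangeability also gives $\mathbb E[X_2/X_1]=\frac12\mathbb E[X_2/X_1+X_1/X_2]\ge1$. ∎

### A.4. Proof of Corollary 1.3

Choose
$$
K=2+(d/\Delta)^{2/3},\qquad\ell=\Big\lfloor\frac{Kd}{K-1}+\log\frac1\delta\Big\rfloor\le d+d^{1/3}\Delta^{2/3}+\log\frac1\delta .
$$
Since $\sinh1<\sqrt2$, we have $a_K>1$. By (1.5), $\kappa(P_0)<K$ with probability at least $1-\delta$.

On this event, the standard CG estimate [15, Ch. 6] bounds the relative error after $m$ iterations by
$$
2\Big(\frac{\sqrt K-1}{\sqrt K+1}\Big)^m\le2e^{-2m/\sqrt K}.
$$
It suffices to take $m=\lceil\sqrt K\Delta/2\rceil\le1+\Delta+d^{1/3}\Delta^{2/3}$. Each iteration uses one matvec. ∎

## Appendix B. Proof of Proposition 4.3

Assume (2.2). The asserted bound increases with $d$, so we may take $d=d_{\rm eff}(\mu)$. By (2.1),
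$$
\theta:=\|E_\ell\|^{-1}=\min\{x^TA^{-1}x:x\in L_\ell,\ \|x\|=1\},
$$
with $\theta=\infty$ when $L_\ell=\{0\}$. In geometric terms, $\|E_\ell\|$ is the squared radius of a random section of an ellipsoid, a quantity studied in [13].

Set $q=\ell-d-1/2>2$. We will show that
$$
\mathbb Ee^{-u\theta/2}\le(1+u/d)^{-q/2}\qquad(u>0). \tag{B.1}
$$
Since $\theta^{-1}=\frac12\int_0^\infty e^{-u\theta/2}\,du$, this gives $\mathbb E\|E_\ell\|\le d/(q-2)$, as required.

### B.1. Facts about Gaussian variables

We use Gordon's comparison inequality in the following form. Its use for moment functionals has a precedent in [1].

**Fact B.1 (Gordon [12]).** *For every continuous function $\psi$ on the unit sphere and every real $z$,*
$$
\mathbb P\Big\{\gamma+\min_{\|x\|=1}\big(\|\Omega_\ell^Tx\|+\psi(x)\big)\le z\Big\}
\le\mathbb P\Big\{\chi_\ell+\min_{\|x\|=1}\big(g^Tx+\psi(x)\big)\le z\Big\}.
$$

For $p>0$ and $t\ge0$, let $m_p(t)$ be the positive root of $m^2+tm=p$. Substituting $t=p/m-m$ verifies that
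$$
J_p(t):=\int_0^tm_p(z)\,dz=\frac{t\,m_p(t)}2+\frac p2\log\Big(1+\frac t{m_p(t)}\Big). \tag{B.2}
$$

**Lemma B.2.** *For $t\ge0$, we have $\log\mathbb Ee^{-t\chi_\ell}\le-J_{\ell-1/2}(t)$.*

*Proof.* Let $m(t)$ and $V(t)$ be the mean and variance of the density proportional to $r^{\ell-1}e^{-r^2/2-tr}$ on $r>0$. Then $m=-(\log\mathbb Ee^{-t\chi_\ell})'$ and $m'=-V$. Integration by parts gives $m^2+V+tm=\ell$. Differentiating this identity yields $V'=m(2V-1)+tV$.

If $V$ exceeded $1/2$ at some $t\ge0$, it would increase from then on. The mean $m$ would eventually become negative, which is impossible. Hence $m^2+tm\ge\ell-1/2$, so $m\ge m_{\ell-1/2}$. Integrate to finish. ∎

### B.2. Proof of (B.1)

Fix $u,t>0$, and apply Fact B.1 with $\psi(x)=\frac u{2t}x^TA^{-1}x$. The minimum on the left is at most $u\theta/(2t)$. Taking expectations of the decreasing function $z\mapsto e^{-tz}$ gives
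$$
e^{t^2/2}\,\mathbb Ee^{-u\theta/2}\le\mathbb Ee^{-t\chi_\ell}\cdot\mathbb E\exp\max_{\|x\|=1}\Big(-tg^Tx-\frac u2x^TA^{-1}x\Big).
$$
Put $v=t^2/u$, and let $\beta>0$. Completing the square bounds the maximum by
$$
\frac{u(\beta+v)}2+\frac v2\,g^T\big(A^{-1}+(\beta+v)I\big)^{-1}g .
$$
Evaluate the Gaussian integral, cancel $e^{uv/2}=e^{t^2/2}$, and apply Lemma B.2 to reach
$$
\log\mathbb Ee^{-u\theta/2}\le-J_{\ell-1/2}(t)+\frac{u\beta}2+\frac12\int_\beta^{\beta+v}\operatorname{tr}(A^{-1}+zI)^{-1}\,dz. \tag{B.3}
$$

Define $k=\sum_jb_j^2$ and $\tau=\sum_jb_j(1-b_j)$, so that $k+\tau=d$. The eigenvalues of $A^{-1}$ are $(1-b_j)/b_j$, and Cauchy–Schwarz gives
$$
\frac1{z+(1-b)/b}\le\frac{b^2}z+b(1-b).
$$
The integral in (B.3) is therefore at most $k\log(1+v/\beta)+\tau v$. Choose $\beta=t\,m_k(t)/u$ and use (B.2) to obtain
$$
\log\mathbb Ee^{-u\theta/2}\le\frac{\tau t^2}{2u}-\int_0^tH(z)\,dz,\qquad H=m_{\ell-1/2}-m_k>0. \tag{B.4}
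$$

Subtracting the equations for the two roots shows that $H^2+2m_kH+zH=q+\tau$. Since $m_k\le\sqrt k$, we have $2m_kH\le\tau+kH^2/\tau$. With $\sigma=\sqrt{\tau/d}$, these relations imply $(H/\sigma)^2+zH\ge q$. Equivalently, $H(z)\ge\sigma m_q(\sigma z)$.

Write $\xi=\sigma t$. Then (B.4) yields
$$
\log\mathbb Ee^{-u\theta/2}\le\frac{d\,\xi^2}{2u}-J_q(\xi)\qquad\text{for every }\xi>0 .
$$
The ratio $\xi/m_q(\xi)$ increases continuously from $0$ to $\infty$, so we may choose $\xi$ to make it equal $u/d$. By (B.2), the right-hand side is then $-\frac q2\log(1+u/d)$. This proves (B.1). ∎
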